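\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Dc}{D_{\mathrm{cross}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diam}{diam}

\title{From Orbits to Cosets:\\
Short Proofs for the No-U-Turn Sampler on Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bou-Rabee and Wang constructed a No-U-Turn sampler for Mallows models on $S_n$.
They proved that its full-orbit version contracts the Cayley distance at high
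temperature, and therefore mixes in $O(n^2\log n)$ steps. We give a short,
self-contained proof of this theorem, with a better contraction factor. The
full-orbit chain resamples its state within a coset of a random subgroup. For
two adjacent states, the update on the \emph{lighter} coset dominates a fixed
fraction of the update on the heavier one, and this one inequality is the
coupling. We also reprove the reversibility of the adaptive sampler by writing
its kernel in a visibly symmetric form, with no augmented space or involution.
\end{abstract}

\section{Introduction}

The No-U-Turn Sampler (NUTS) \cite{HG,Bet} and the gradient-free No-Underrun
Sampler (NURS) \cite{BCLO} grow a trajectory by random doubling and draw the next
state from it. Bou-Rabee and Wang \cite{BW} carried this design over to the
symmetric group $S_n$, where a trajectory is traced by repeated multiplication by
one permutation. The target is
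\[
  P_\beta(\sigma)\;\propto\; w(\sigma):=e^{-\beta E(\sigma)},
  \qquad \sigma\in S_n,
\]
with $\beta>0$. In a Mallows model the energy $E$ is a distance to a reference
permutation. Below, $E$ may be any real function on $S_n$.

Throughout, $n\ge2$, products denote composition, and $d(x,y)$ is the Cayley
distance: the least number of transpositions whose product is $x^{-1}y$. States at
distance one are \emph{adjacent}. We have $d(x,y)\le n-1$, with equality exactly
when $x^{-1}y$ is an $n$-cycle. Conjugation permutes the transpositions, so
\begin{equation}\label{eq:invariance}
  d(xg,yg)=d(x,y)\qquad\text{for all }x,y,g\in S_n.
\end{equation}

\subsection{Background and Motivation}

The closest earlier work is \cite{BW}, which contains the only proof of the mixing
theorem that we know of. We describe it here, along with the sources of the ideas
we use.

\paragraph{Hit-and-Run on orbits.}
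Resampling a target on the block of a random partition is an instance of
Hit-and-Run in the sense of Andersen and Diaconis \cite{AD}. When the blocks are
group orbits, such updates are the Gibbs kernels studied by Choi, Lim and Wang
\cite{CLW}. The full-orbit chain of \cite{BW} is of this kind.

\paragraph{The shift coupling.}
The proof in \cite{BW} gives two adjacent states the same direction and
distinguishes whether their orbits agree. We keep both of these ideas. Most of
the work there concerns distinct orbits. The ratio of weights and the ratio of
normalizing constants are each bounded from both sides. A separate lemma turns the
resulting likelihood-ratio bound into a total variation bound, which is then fed
into a maximal coupling \cite[Lemma~4.7, Theorems~4.8 and~4.11]{BW}. Path coupling
\cite{BD} completes the proof.

\paragraph{Comparing normalized weights.}
We replace those estimates by one inequality, obtained by ordering the two
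normalizing constants instead of estimating their ratio. Working with the larger
constant is a familiar device in stability estimates; see
\cite[Proposition~3.7]{CL} and \cite[Lemma~3.1]{Raj}. Reading a minorization as a
coupling is the classical argument of Doeblin.

\paragraph{Symmetry of doubling.}
Random doubling is equally likely to build a given trajectory from any of its
positions. This principle goes back to Neal \cite{Neal}, underlies NUTS
\cite{HG,Bet}, and is isolated by Durmus et al.\ \cite[Corollary~3 and
Section~3.2]{DGKSV}. In \cite{BW} it enters through an involution on an augmented
space, following the Gibbs self-tuning framework \cite{BCM}. We apply the same
principle directly.

\subsection{Main Results}

We prove both main results of \cite{BW} under their original hypotheses. None of
the works cited above is needed in the proofs.

\textbf{Reversibility.}
Theorem~\ref{thm:rev} states that discrete NURS is reversible for every
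orbit-equivariant direction law; this is \cite[Theorem~3.2]{BW}. We treat an orbit
as a sequence with no marked origin, so nothing has to be re-centered.

\textbf{Mixing time for shiftable directions.}
Theorem~\ref{thm:mix} gives the edge-wise coupling, the total variation decay and
the mixing-time bound of \cite[Theorem~4.4]{BW}. If $E$ is $L_E$-Lipschitz, the
term $\tanh(\beta L_E)$ in their contraction factor improves to
$1-e^{-\beta L_E}$. The only estimate on the weights needed for the coupling is
\eqref{eq:key}.

\subsection{Structure of the Paper}

Section~\ref{sec:nurs} recalls the sampler, and Section~\ref{sec:rev} proves that
it is reversible. Section~\ref{sec:mix} proves the mixing theorem and can be read
without Sections~\ref{sec:nurs} and~\ref{sec:rev}. Section~\ref{sec:beyond} records
what the arguments give on other groups.

\section{The Discrete No-Underrun Sampler}\label{sec:nurs}

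Fix a threshold $\varepsilon\in(0,1)$ and a cap $M\in\mathbb N$ on the number of
doublings.

\paragraph{Direction distribution.}
Directions are drawn from a kernel $q$ on $S_n$ that is \emph{orbit-equivariant}:
if $q(\rho\mid\sigma)>0$, then $q(\cdot\mid\sigma\rho^k)=q(\cdot\mid\sigma)$ for
every $k\in\mathbb Z$.

\paragraph{Orbits and stopping.}
A \emph{$\rho$-orbit} is a sequence $\calO=(x,x\rho,\dots,x\rho^{2^m-1})$ with
$x\in S_n$ and $m\ge0$. Entries may repeat. Let $\nu_\calO(\sigma)$ count the
entries equal to $\sigma$, and put
$w(\calO)=\sum_\sigma\nu_\calO(\sigma)w(\sigma)$. The two \emph{doublings}
$\calO^+$ and $\calO^-$ are the $\rho$-orbits whose first half, respectively second
half, is $\calO$. The \emph{dyadic sub-orbits} of $\calO$ are $\calO$ itself, its
halves, their halves, and so on. Those shorter than $\calO$ are \emph{proper}. We
say that $\calO$ \emph{stops} if its first and last entries each have weight at
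most $\varepsilon w(\calO)$. An orbit of length one never stops.

\begin{definition}[NURS transition {\cite[Algorithm~2]{BW}}]\label{def:nurs}
From $\sigma$, draw $\rho\sim q(\cdot\mid\sigma)$ and set $\calO=(\sigma)$. Repeat
the following at most $M$ times.
\begin{enumerate}
\item Choose $\calO^+$ or $\calO^-$ by a fair coin. If a dyadic sub-orbit of the
newly added half stops, keep $\calO$ and exit.
\item Replace $\calO$ by the chosen doubling. If it stops, exit.
\end{enumerate}
Then pick an entry of the final orbit $\calO$ in proportion to its weight. Thus the
next state is $\sigma'$ with probability $\nu_\calO(\sigma')w(\sigma')/w(\calO)$.
Write $K_{\mathrm{NURS}}$ for the resulting kernel.
\end{definition}

\section{Reversibility of NURS}\label{sec:rev}

\begin{theorem}\label{thm:rev}
The kernel $K_{\mathrm{NURS}}$ satisfies detailed balance with respect to
$P_\beta$.
\end{theorem}

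\begin{proof}
Lemma~\ref{lem:orbit} below gives
\[
  w(\sigma)K_{\mathrm{NURS}}(\sigma,\sigma')
  =w(\sigma)w(\sigma')\sum_{\rho}q(\rho\mid\sigma)
   \sum_{\rho\text{-orbits }\calO}
   \frac{c_\rho(\calO)\,\nu_\calO(\sigma)\,\nu_\calO(\sigma')}{w(\calO)} .
\]
The inner sum vanishes unless $\sigma'=\sigma\rho^k$ for some $k$. In that case
$q(\rho\mid\sigma)=q(\rho\mid\sigma')$, because either both are zero or
equivariance applies. So the right side is symmetric in $\sigma$ and $\sigma'$.
\end{proof}

\begin{lemma}\label{lem:orbit}
Given $\sigma$ and $\rho$, the final orbit equals $\calO$ with probability
$c_\rho(\calO)\,\nu_\calO(\sigma)$, where $c_\rho(\calO)$ does not depend on
$\sigma$.
\end{lemma}

\begin{proof}
Let $\calO_0=(\sigma),\calO_1,\dots$ be the successive random doublings, continued
forever. Call an orbit \emph{admissible} if its length is at most $2^M$ and none of
its proper dyadic sub-orbits stops. Then $\calO_0$ is admissible, and so are the
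halves of an admissible orbit. From an admissible $\calO_m$, the algorithm advances
to $\calO_{m+1}$ exactly when $m<M$, the orbit $\calO_m$ does not stop, and no
dyadic sub-orbit of the new half stops. These conditions say that $\calO_{m+1}$ is
admissible. Hence the final orbit is the last admissible $\calO_m$.

Let $\calO$ have length $2^m$. The $2^m$ outcomes of the first $m$ coins put the
starting entry in each of the $2^m$ positions once, so
$\PP(\calO_m=\calO)=2^{-m}\nu_\calO(\sigma)$. The next coin is independent, so we
may take
\begin{equation}\label{eq:c}
  c_\rho(\calO)=2^{-m-1}\,\mathbf 1\{\calO\text{ is admissible}\}\;
  \#\bigl\{s\in\{+,-\}:\calO^s\text{ is not admissible}\bigr\}.
\end{equation}
\end{proof}

\begin{remark}
The value $2^{-m-1}$ in \eqref{eq:c} does occur. Take $n=3$, $E=d(\cdot,\id)$,
$\varepsilon=\frac12$, $M=2$, a $3$-cycle $\rho$, and $\calO=(\id,\rho)$. Then
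$\calO^+$ is admissible and $\calO^-$ is not. The formula in \cite[Lemma~3.4]{BW}
gives $2^{-m}$ in such cases. The missing factor does not depend on the starting
entry, so their conclusion is unaffected.
\end{remark}

\section{Mixing Time Analysis}\label{sec:mix}

As in \cite{BW}, the mixing theorem concerns the idealized chain that uses the
whole orbit and no stopping rule.

\subsection{Path Coupling}

We need the following form of path coupling \cite{BD}. For completeness we include
the standard Lipschitz-contraction proof (compare \cite{Oll}).

\begin{lemma}\label{lem:path}
Let $K$ be a kernel on $S_n$ with stationary law $\pi$. Suppose that for all
adjacent $x,y$ some coupling $(U,V)$ of $K(x,\cdot)$ and $K(y,\cdot)$ has
$\EE\,d(U,V)\le c$. Then
\[
  \|K^t(x,\cdot)-\pi\|_{\TV}\le c^t\sum_y\pi(y)\,d(x,y)\le(n-1)\,c^t .
\]
\end{lemma}

\begin{proof}
We show by induction that $\|K^t(x,\cdot)-K^t(y,\cdot)\|_{\TV}\le c^t d(x,y)$ for
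all $x,y$; averaging over $y\sim\pi$ then gives the lemma. The case $t=0$ is clear.
In the inductive step, the triangle inequality lets us assume that $x,y$ are
adjacent. Then $K^{t+1}(x,\cdot)-K^{t+1}(y,\cdot)=\EE[K^t(U,\cdot)-K^t(V,\cdot)]$
has norm at most $c^t\,\EE\,d(U,V)\le c^{t+1}$.
\end{proof}

\subsection{Shiftable Law and Kernel}

For a set $A\subseteq S_n$, write $w(A)=\sum_{x\in A}w(x)$.

\begin{definition}[Shiftable kernel {\cite[Definitions~4.2 and~4.3]{BW}}]
For $i<j$, let $\Omega_{ij}$ consist of the permutations $(i\,j)h$ in which $h$
fixes $i$ and $j$ and has only cycles of odd length. One step of the
\emph{shiftable kernel} $K$ from $\sigma$ picks a uniform pair $I<J$ and draws
$\eta\in\Omega_{IJ}$ from a fixed law that does not depend on $\sigma$. With
$H=\langle\eta\rangle$, it then moves to $\sigma g$, $g\in H$, with probability
$w(\sigma g)/w(\sigma H)$.
\end{definition}

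Given $H$, the new state has law $P_\beta$ conditioned on the coset $\sigma H$. The
cosets partition $S_n$, so $P_\beta$ is stationary. If $\eta=(I\,J)h$, then $h$ has
odd order and commutes with $(I\,J)$, whence $(I\,J)=\eta^{\ord(h)}\in H$.
Therefore
\begin{equation}\label{eq:hit}
  \PP(\tau\in H)\ge\frac{2}{n(n-1)}\qquad\text{for every transposition }\tau .
\end{equation}
The \emph{cross-orbit diameter} $\Dc$ of \cite{BW} is the maximum of
$d(\sigma g,\sigma\tau g')$ over $\sigma\in S_n$, transpositions $\tau$, directions
$\eta\in\bigcup_{i<j}\Omega_{ij}$, and $g,g'\in\langle\eta\rangle$. It satisfies
$1\le\Dc\le n-1$.

\subsection{Mixing Result}

Let $\tmix(\xi)$ be the least $t$ with
$\max_\sigma\|K^t(\sigma,\cdot)-P_\beta\|_{\TV}\le\xi$.

\begin{theorem}[Mixing of the shiftable kernel]\label{thm:mix}
Suppose that $|E(x)-E(y)|\le L_E\,d(x,y)$ for all $x,y\in S_n$. Put
\[
  \theta=e^{-\beta L_E},\qquad
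  \delta_*=\Bigl(1-\frac{2}{n(n-1)}\Bigr)\bigl[1+(\Dc-1)(1-\theta)\bigr].
\]
For all adjacent $\sigma,\sigma'$, some coupling $(U,V)$ of $K(\sigma,\cdot)$ and
$K(\sigma',\cdot)$ has $\EE\,d(U,V)\le\delta_*$. Consequently
\[
  \max_\sigma\|K^t(\sigma,\cdot)-P_\beta\|_{\TV}\le(n-1)\,\delta_*^{\,t}
  \qquad\text{for all }t\ge0 .
\]
If $0<\delta_*<1$ and $\xi\in(0,1)$, then
\[
  \tmix(\xi)\le\lceil T\rceil,\qquad
  T:=\frac{\log(n-1)+\log(1/\xi)}{-\log\delta_*}.
\]
\end{theorem}

\begin{proof}
Let $\tau$ be the transposition with $\sigma'=\sigma\tau$ and $\sigma=\sigma'\tau$.
Use the same $H$ for both states, and condition on it. If $\tau\in H$, then
$\sigma H=\sigma'H$, and we take $U=V$.

Otherwise, by symmetry, assume $w(\sigma'H)\le w(\sigma H)$. For $g\in H$ the
states $\sigma g$ and $\sigma'g$ are adjacent by \eqref{eq:invariance}, so
$w(\sigma'g)\ge\theta\,w(\sigma g)$. Hence
\begin{equation}\label{eq:key}
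  p'(g):=\frac{w(\sigma'g)}{w(\sigma'H)}
  \;\ge\;\theta\,\frac{w(\sigma g)}{w(\sigma H)}=:\theta\,p(g).
\end{equation}
Thus $p'=\theta p+(1-\theta)r$ for some probability law $r$ on $H$. Draw $g\sim p$.
Independently, set $g'=g$ with probability $\theta$, and otherwise draw $g'\sim r$.
Then $U=\sigma g$ and $V=\sigma'g'$ have the required laws. Their distance is $1$
when $g'=g$ and is always at most $\Dc$.

Averaging over $H$ and using \eqref{eq:hit},
\[
  \EE\,d(U,V)\le\PP(\tau\notin H)\,\bigl[\theta+(1-\theta)\Dc\bigr]\le\delta_* .
\]
Lemma~\ref{lem:path} gives the total variation bound, which is at most $\xi$ once
$t\ge T$.
\end{proof}

\begin{remark}[Comparison of constants]
The factor $\delta(\beta)$ in \cite[Theorem~4.4]{BW} is $\delta_*$ with
$\tanh(\beta L_E)$ in place of $1-\theta$. Since $0<\theta\le1$,
\[
  1-\theta\le(1-\theta)\,\frac{1+\theta}{1+\theta^2}=\tanh(\beta L_E).
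\]
So $\delta_*\le\delta(\beta)$, and Theorem~\ref{thm:mix} also holds with
$\delta(\beta)$ in place of $\delta_*$. We do not claim that $\delta_*$ is optimal.
The sharp Hilbert-metric inequality \cite[Theorem~5.1]{CF}, which takes more work
than \eqref{eq:key}, gives $\|p-p'\|_{\TV}\le\tanh(\beta L_E/2)$.
\end{remark}

\begin{remark}[Scale of contraction and temperature]
If $\beta L_E\le n^{-3}$, then $1-\theta\le n^{-3}$ and
$1-\delta_*\ge\frac{2}{n(n-1)}-\frac{n-2}{n^3}\ge n^{-2}$. This yields
$\tmix(\xi)\le\lceil n^2\log(n/\xi)\rceil$.
\end{remark}

\begin{remark}[Rounding]
The mixing-time bound in \cite{BW} is printed without the ceiling that the
path-coupling bound $(n-1)\delta^t$ requires. For $n=2$ the formula degenerates,
since $\delta_*=\delta(\beta)=0$ and one step reaches stationarity. For $n\ge3$ the
ceiling can in fact be dropped. Every state has mass at least $\theta^{n-1}/n!$,
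and a fraction $1-1/n\ge2/n$ of all states lie within distance $n-2$ of $\sigma$.
Also $\Dc\ge d((1\,2),(1\,3))=2$. Using $\theta^{n-1}\ge1-(n-1)(1-\theta)$, we get
\[
  \sum_yP_\beta(y)\,d(\sigma,y)\le n-1-\tfrac2n\,\theta^{n-1}
  \le\bigl(n-1-\tfrac2n\bigr)(2-\theta)\le(n-1)\,\delta_* .
\]
Lemma~\ref{lem:path} now bounds the distance to stationarity by
$(n-1)\delta_*^{\,t+1}$. Taking $t=\lfloor T\rfloor$ gives $\tmix(\xi)\le T$.
\end{remark}

\section{Beyond Permutations}\label{sec:beyond}

\textbf{Other groups.}
The coupling in Theorem~\ref{thm:mix} uses the structure of $S_n$ and of the
directions only through \eqref{eq:invariance} and \eqref{eq:hit}. Let $G$ be a
finite group, with the word metric of a generating set that is closed under
inversion and conjugation. Let $H$ be a random subgroup, not necessarily cyclic,
that is drawn independently of the state and contains each generator with
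probability at least $\kappa$. For an $L_E$-Lipschitz energy, the same proof shows
that resampling on cosets of $H$ has an edge-wise coupling with
\[
  \EE\,d(U,V)\le(1-\kappa)\bigl[\theta+(1-\theta)\diam G\bigr].
\]
Section~\ref{sec:rev} also applies to any finite group without change.

\textbf{Adaptive orbits.}
Neither \cite{BW} nor this paper bounds the mixing time of $K_{\mathrm{NURS}}$ with
its stopping rules in force. There, adjacent states may select orbits of different
lengths, and the pairing behind \eqref{eq:key} is lost.

\end{document}
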